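# How Many Squares Does Sobolev Training Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network trained with an $H^k$ loss, $k\ge2$, cannot consist of ReLU neurons alone, and the usual remedy is to add squared ReLU neurons. This paper asks how many are needed and where they should be placed. For the $H^2$ loss in dimension $d$, exactly $2d$ squared neurons in the last hidden layer are necessary and sufficient for universal approximation. The number is exactly $2d+1$ if that layer contains nothing else. For the $H^k$ loss, it is $\Theta(d^{k-1})$ when the squared neurons follow all ReLU layers, as in deep super ReLU networks, but only $\Theta(d^{\lceil k/2\rceil})$ when they may be placed anywhere. The budgets $2d$, $O(d^{k-1})$ and $O(d^{\lceil k/2\rceil})$ already give the full super-convergence rate, whatever the accuracy or the smoothness of the target. Finally, a physics-informed neural network with fewer than $d$ squared neurons cannot drive its loss to zero on any nontrivial Dirichlet problem for the Poisson equation.

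## 1. Introduction

Sobolev training [1] fits the derivatives of a target together with its values, and it underlies physics-informed neural networks (PINNs) [2]. Yang and He [3] compared deeper and wider networks under Sobolev losses. With $W$ parameters and $M$ samples, their deep networks learn a target in $W^{n,\infty}([0,1]^d)$ with $H^k$ loss of order $W^{-4(n-k)/d}+W^2/M$, up to logarithms, for $k\le2$.

For $k=2$ the hypothesis space has to change, because ReLU networks are piecewise linear. They use the deep super ReLU networks (DSRNs) of [4], in which a ReLU network of depth $L$ is followed by $O(\log L)$ layers with squared ReLU neurons. We call such neurons *squares*. Squares make training harder [4], so this design raises two questions:

- How many squares are necessary, if ReLU neurons are unlimited?
- Is the end of the network the right place for them?

In the literature, the number of squares has not been minimized. The construction in [4] spends squares on local polynomials of degree $n-1$ and on a partition of unity with $2^d$ members. Their number grows with the smoothness, with the width, and exponentially with the dimension. In [5] every neuron is smooth. Exact representations of finite element functions [6, 7] use a number of power neurons that grows with the mesh. The fixed-size networks of [8] need specially designed activations. We know of no earlier lower bound beyond the fact that one square is needed.

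In this paper, we determine the number exactly for one squared layer, and its order of growth in the other cases. Table 1 summarizes the results.

| Position of the squares | $H^2$ | $H^k$, $k\ge3$ fixed, $d\to\infty$ | $H^k$, $d$ fixed, $k\to\infty$ |
|---|---|---|---|
| Alone in the last hidden layer | $2d+1$ | impossible | impossible |
| In the last hidden layer | $2d$ | impossible | impossible |
| After all ReLU layers | between $d$ and $2d$ | $\Theta(d^{k-1})$ | $\Theta(k^d)$ |
| Anywhere | between $d$ and $2d$ | $\Theta(d^{\lceil k/2\rceil})$ | $\Theta(k^{d/2})$ |

*Table 1. The least number of squares for universal approximation. Networks in the first two rows are piecewise quadratic, which rules out $k\ge3$.*

The contributions are as follows:

- We find the exact thresholds $2d$ and $2d+1$ for the $H^2$ loss, and show that uniformly convex targets need exactly $d$ squares. The last two results come from the theory of folding polyhedra.
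- We show that placing the squares at the end is optimal in its dependence on $d$ if and only if $k\le3$. For $k\ge4$, polynomially fewer squares suffice when some come before the ReLU layers.
- We show that super-convergence needs only $2d$ squares in $H^2$, and a number of optimal order in $d$ in $H^k$. The generalization bound of [3] holds for these networks.

The folding theorem is due to Zalgaller, Krat and Akopyan [9, 10]. Minemyer [11] applied it to indefinite metrics through a positive and a negative block of coordinates, as we do. Parameter counting and the baby-step giant-step method come from algebraic complexity [12, 13], where they concern a single polynomial. Here the same squares must serve arbitrarily many polynomial pieces, and the pieces must join exactly.

### 1.1 Organization of the paper

Section 2 fixes notation. Section 3 states the main results and outlines the arguments. Section 4 treats PINNs, and Section 5 concludes. Complete proofs are in the appendices.

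## 2. Preliminaries

### 2.1 Neural networks

**1.** Let $\Omega=[0,1]^d$, $\sigma_1(y)=\max\{0,y\}$ and $\sigma_2=\sigma_1^2$.

**2.** A *network* is a finite list of neurons. Each applies $\sigma_1$ or $\sigma_2$ to its *pre-activation*, an affine function of $x$ and of the earlier neurons. The output is an affine function of $x$ and of all neurons. A neuron is *active* if its pre-activation is positive.

**3.** A bounded quantity can be carried through a layer as $y=\sigma_1(y+R)-R$. Every network on $\Omega$ therefore has a layered form with the same number of squares. Width and depth refer to this form.

**4.** A *ReLU network* has no squares. ReLU networks compute exactly the continuous piecewise affine functions [14]. We write $\operatorname{clip}(y,c)=\max\{-c,\min\{y,c\}\}$.

### 2.2 Sobolev spaces and Taylor polynomials

The spaces $W^{k,\infty}$ and $H^k$ carry their usual norms, on $\Omega$ unless stated otherwise. Let $\Pi_j$ be the space of polynomials of total degree at most $j$ in $d$ variables, and put
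$$D_j=\dim\Pi_j=\binom{d+j}{d}.$$
We write $T^k_x\phi\in\Pi_k$ for the Taylor polynomial of $h\mapsto\phi(x+h)$ at $0$. Piecewise polynomials have finitely many convex polyhedral pieces. Constants $C$ may depend on $d,n,k$.

## 3. The Number of Squares for $H^k$ Loss Functions

### 3.1 Notations for the position of the squares

We consider four classes of networks with at most $r$ squares:

- $\mathcal F_r^{\rm any}$: no further restriction;
- $\mathcal F_r^{\rm end}$: every ReLU neuron precedes every square in the list;
- $\mathcal F_r^{\rm last}$: $\phi=u_0+\sum_{i=1}^rc_i\sigma_2(u_i)$, with ReLU networks $u_0,\dots,u_r$;
- $\mathcal F_r^{\rm pure}$: the same, with $u_0$ constant.

Each class contains the next. The DSRNs of [4] belong to $\mathcal F^{\rm end}$. The convention of [3] also permits ReLU neurons after squares, and such networks belong to $\mathcal F^{\rm any}$.

For each class, let $r^\bullet(d,k)$ be the least $r$ for which $\mathcal F_r^\bullet\cap H^k$ is dense in $H^k$. Below this threshold, some smooth target has an error that no increase in width, depth or sample size can remove.

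### 3.2 Main results

**Theorem 3.1 (the $H^2$ loss).** *Let $d\ge1$.*

1. *$r^{\rm last}(d,2)=2d$ and $r^{\rm pure}(d,2)=2d+1$.*
2. *$d\le r^{\rm any}(d,2)\le r^{\rm end}(d,2)\le2d$, and $r^{\rm any}(d,2)=d$ for $d\le2$.*
3. *Suppose $f\in W^{3,\infty}$ has a positive definite Hessian throughout $\Omega$. Then $f$ is a $W^{2,\infty}$ limit of networks in $\mathcal F_d^{\rm last}$, and it has positive $H^2$ distance from $\mathcal F^{\rm any}_{d-1}\cap H^2$.*
4. *If squares are replaced by product neurons $(y,z)\mapsto yz$, placed anywhere, the threshold is exactly $d$.*

For higher derivatives, the position of the squares changes the exponent.

**Theorem 3.2 (the $H^k$ loss).** *For $d\ge1$ and $k\ge2$,*
$$\frac{D_k}{d+1}-1\le r^{\rm end}(d,k)\le2D_{k-1}-2,$$
$$\max\Big\{\frac{D_k-d-1}{2D_{\lfloor k/2\rfloor}},\ \sqrt{2D_k}-d-2\Big\}\le r^{\rm any}(d,k)\le\min\Big\{4D_{\lceil k/2\rceil},\ 2^{d+2}\big\lceil\sqrt{k+1}\,\big\rceil^d\Big\}.$$

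The orders in Table 1 follow, since $D_j\asymp d^j$ for fixed $j$ and $D_j\asymp j^d$ for fixed $d$. For example, an $H^4$ loss needs $\Theta(d^3)$ squares at the end of the network and $\Theta(d^2)$ in the best position.

The next theorem shows that having few squares does not force a large ReLU part.

**Theorem 3.3 (super-convergence).** *Let $n>k\ge2$, $N\ge2$, $L\ge1$ be integers and $\|f\|_{W^{n,\infty}}\le1$. There is $\phi\in W^{k,\infty}$ with*
$$\|f-\phi\|_{W^{k,\infty}}\le C\,(N^2L^2\log N)^{-(n-k)/d}$$
*that can be realized with width $CN$ and depth $C(L+\log N)$ in each of the classes*
$$\mathcal F^{\rm end}_{2D_{k-1}-2},\qquad\mathcal F^{\rm any}_{4D_{\lceil k/2\rceil}},\qquad\text{and, if }k=2,\quad\mathcal F^{\rm last}_{2d}.$$
*The three architectures do not depend on $f$.*

**Remark 3.4.** The rate $(NL)^{-2(n-k)/d}$ is obtained in [4] with width $O(N\log N)$ and depth $O(L\log L)$, and is shown there to be nearly optimal for DSRNs. Theorem 3.3 makes the number of squares independent of $N$, $L$ and $n$. For one squared layer, $2d-1$ squares do not give convergence at all, while $2d$ give super-convergence.

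We now turn to generalization. Take one of the three architectures with $N=2$ and leave its $W\asymp L$ weights free. Keep the parameters for which $\|\phi\|_{W^{k,\infty}}\le B$, where $B=B(d,n,k)$ is large enough. For $M\ge2$ independent uniform points $x_i\in\Omega$, put
$$\mathcal R_D(\phi)=\|f-\phi\|^2_{H^k},\qquad\mathcal R_S(\phi)=\frac1M\sum_{i=1}^M\sum_{|\alpha|\le k}|\partial^\alpha f(x_i)-\partial^\alpha\phi(x_i)|^2.$$
As in automatic differentiation, $\partial^\alpha\phi(x_i)$ is computed with the activation pattern frozen at $x_i$.

**Corollary 3.5.** *Let $f$ be as in Theorem 3.3, and let $\phi_S$ be a measurable choice that minimizes $\mathcal R_S$ up to $1/M$. Then*
$$\mathbb E\,\mathcal R_D(\phi_S)\le C\Big[W^{-4(n-k)/d}+\frac{W^2}{M}\log M\Big].$$

### 3.3 Proof sketch

- First, near almost every point, a network is an arithmetic circuit with $r$ squarings. Density forces such circuits to produce a dense set of Taylor polynomials. Signatures of quadratic forms and parameter counts give the lower bounds.
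- Second, ReLU neurons placed after squares let the weights of this circuit vary from point to point. Without them, the weights between squares are the same everywhere. This accounts for the gap between $r^{\rm end}$ and $r^{\rm any}$.
- Third, we approximate $f$ by a $C^{k-1}$ spline of total degree only $k$ on a very fine mesh. Euler's identity writes the spline as a fixed number of products with continuous factors. ReLU layers compute these factors exactly, and the fine mesh costs only logarithmic depth.
- Last, the Hessian of a uniformly convex piecewise quadratic function is a polyhedral metric. Folding this polyhedron into $\mathbb R^d$ writes the function as $d$ squares plus a piecewise affine function.

## 4. Applications for Solving Partial Differential Equations

Let $\widehat\Omega\subset(0,1)^d$ be a smooth domain. Suppose $u^*$ is $C^2$ up to the boundary and solves
$$-\Delta u^*=f\ \text{ in }\widehat\Omega,\qquad u^*=0\ \text{ on }\partial\widehat\Omega.$$
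For $\lambda>0$, the PINN loss studied in [3] is
$$\mathcal E(\phi)=\|\Delta\phi+f\|^2_{L^2(\widehat\Omega)}+\lambda\|\phi\|^2_{L^2(\partial\widehat\Omega)}.$$
This loss sees only the trace of the Hessian, so one might expect a bounded number of squares to suffice. That fails for every nonzero source.

**Theorem 4.1.**

1. *If $f\not\equiv0$, then $\inf\{\mathcal E(\phi):\phi\in\mathcal F^{\rm any}_{d-1}\cap H^2(\widehat\Omega)\}>0$.*
2. *If $u^*\in W^{n,\infty}(\widehat\Omega)$ with $n\ge3$, then networks in $\mathcal F^{\rm last}_{2d}$ with bounded width and $W$ parameters achieve $\mathcal E(\phi)=O(W^{-4(n-2)/d})$.*

## 5. Conclusions and Future Works

The number of squares needed for a Sobolev loss is governed by the dimension, the order of the loss and the position of the squares. Accuracy and smoothness can be paid for entirely with ReLU neurons.

Two questions remain open. For $d\ge3$ we determine $r^{\rm any}(d,2)$ only within a factor of two. A folding theorem for indefinite metrics would be a natural route to the value $d$. Also, we prove no rates for the constructions with $d$, $2d+1$ and $O(k^{d/2})$ squares.

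## Appendix A. Known Results on Approximation and Folding

**Proposition A.1** ([15, Theorem 3.1]; for bounded width, [16]). *Let $\|f\|_{W^{n,\infty}}\le1$, $N\ge2$ and $L\ge1$. Some ReLU network $g$ of width $CN$ and depth $CL$ satisfies $\|f-g\|_{L^\infty}\le C(N^2L^2\log N)^{-n/d}$.*

**Proposition A.2** ([9]; see [10, Theorem 2.6]). *Let each simplex of a finite $m$-dimensional simplicial complex carry a positive definite quadratic form on its direction space. Suppose the forms agree on common faces. Then some continuous map into $\mathbb R^m$ is affine and isometric on each simplex of a finite subdivision.*

**Proposition A.3** ([17, Chapters I and III]). *Let $\mathsf B$ be an integer translate of one of the following functions:*

*(a) the box spline with directions $e_1,\dots,e_d$ and $(1,i,\dots,i^{d-1})$, $1\le i\le k$, which is piecewise polynomial of total degree at most $k$;*

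*(b) the tensor product cardinal B-spline of degree $k$, which on each unit lattice cube is a polynomial of degree at most $k$ in each variable.*

*Then $\mathsf B$ is $C^{k-1}$, has compact support and integral one, and*
$$\sum_{j\in\mathbb Z^d}p(j)\,\mathsf B(\cdot-j)=p*\mathsf B\qquad(p\in\Pi_k).$$
*There is also a compactly supported $\Psi\in W^{n,\infty}(\mathbb R^d)$, polynomial on each unit lattice cube, such that $\sum_mp(m)\Psi(\cdot-m)=p$ for $p\in\Pi_{n-1}$.*

In (a), any $d$ of the directions are independent, because all minors of this Vandermonde matrix are nonzero. Thus $k+1$ directions must be removed before the rest fail to span, which is the hypothesis for both smoothness and reproduction. The function $\Psi$ is the usual quasi-interpolation kernel, a finite combination of integer shifts of the tensor product B-spline of degree $n$.

## Appendix B. Lemmas Related to Piecewise Polynomials

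A product costs two squares. If $|y|,|z|\le R/2$, then
$$yz=\tfrac14\sigma_2(y+z+R)-\tfrac14\sigma_2(y-z+R)-Rz.\tag{1}$$

**Lemma B.1.** *Let $g$ be a $C^{k-1}$ piecewise polynomial of degree at most $k$, and let $1\le a\le k-1$. Then $g=\sum_{|\beta|\le a}x^\beta g_\beta$, where each $g_\beta$ is a continuous piecewise polynomial of degree at most $k-a$, supported in the support of $g$.*

*Proof.* Write
$$kg=(kg-x\cdot\nabla g)+\sum_ix_i\,\partial_ig.$$
By Euler's identity, $kg-x\cdot\nabla g$ has degree at most $k-1$ on each piece, and so does each $\partial_ig$. These functions are $C^{k-2}$. Apply the same step to them with $k-1$ in place of $k$, and continue for $a$ steps in total. ∎

The next lemma is a form of McShane's extension formula.

**Lemma B.2.** *Let $P$ be a finite union of convex polytopes $P_i$. Let $g$ and $p_i$ be Lipschitz on $P$, with $g=p_i$ on $P_i$. Then, on $P$, the function $g$ is a ReLU network of $x$ and the values $p_i(x)$.*

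*Proof.* Use the $\ell^1$ distance, for which $\operatorname{dist}(x,P_i)$ is piecewise affine. For large $\Lambda$ we have $|p_i-g|\le\Lambda\operatorname{dist}(\cdot,P_i)$ on $P$. Hence $g=\min_i\{p_i+\Lambda\operatorname{dist}(\cdot,P_i)\}$. ∎

**Lemma B.3.** *Let $J,K$ be positive integers, and take norms on $\mathbb R^d$.*

1. *The spline $Q_KS=\sum_jS(j/K)\,\mathsf B(K\cdot-j)$ satisfies $\|Q_KS-S\|_{W^{k,\infty}}\le CK^{-1}\|S\|_{W^{k+1,\infty}}$.*
2. *Suppose $\|f\|_{W^{n,\infty}}\le C$ and $|s_m-J^nf(m/J)|\le C$ for all $m\in\mathbb Z^d$. Then $S=J^{-n}\sum_ms_m\Psi(J\cdot-m)$ satisfies $\|S-f\|_{W^{l,\infty}}\le CJ^{l-n}$ for $0\le l\le n$.*

*Proof.* Fix $x_0$ off the mesh. Only boundedly many terms of either sum are nonzero near $x_0$.

For part 1, assume $\|S\|_{W^{k+1,\infty}}=1$ and let $p$ be the degree $k$ Taylor polynomial of $S$ at $x_0$. For $|\alpha|\le k$, Taylor's theorem gives $\partial^\alpha Q_K(S-p)(x_0)=O(K^{|\alpha|-k-1})$. Proposition A.3 gives
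$$\partial^\alpha Q_Kp(x_0)=\int\partial^\alpha p(x_0-y/K)\,\mathsf B(y)\,dy=\partial^\alpha S(x_0)+O(K^{-1}).$$

For part 2, let $p$ be the degree $n-1$ Taylor polynomial of $f$ at $x_0$. Then
$$S-p=\sum_m\big(J^{-n}s_m-p(m/J)\big)\Psi(J\cdot-m),$$
and the relevant coefficients are $O(J^{-n})$. Differentiate at $x_0$. The derivatives of $f-p$ of order below $n$ vanish there, and those of order $n$ are bounded. ∎

The last lemma uses bit extraction [20].

**Lemma B.4.** *Let $t\in\mathbb N_+$ and $0<\delta<1$. ReLU networks of bounded width and depth $O(t)$ compute exactly:*

1. *$\lfloor y\rfloor$, for $|y|<2^t$ with fractional part at most $1-\delta$;*
2. *$qz$, for integers $|q|<2^t$ and reals $|z|\le2^t$.*

*Proof.* Add $2^t$ to $y$. For $i=t,\dots,0$, compute
$$b_i=\min\{1,\sigma_1(1+(y-2^i)/\delta)\}$$
and replace $y$ by $y-2^ib_i$. The condition on the fractional part makes $b_i$ the $i$-th binary digit. Accumulating $\sum_i2^ib_i-2^t$ proves part 1. For part 2, extract the digits of $q+2^t$ and accumulate $\sum_i2^i\operatorname{clip}(z,2^tb_i)-2^tz$. ∎

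## Appendix C. Proof of Theorem 3.3

**Step 1: the approximant.** Put $J=\lceil(N^2L^2\log N)^{1/d}\rceil$ and $K=J^n$. Extend $f$ to $\mathbb R^d$ with $W^{n,\infty}$ norm at most $C$. Take $\mathsf B$ of type (a), translated so that its support lies in $[1,\rho-2]^d$ for some integer $\rho$.

Fix a cube $\Omega'$, depending only on $d,n,k$, that contains every point $m/J$ used in Step 3. Proposition A.1, rescaled to $\Omega'$, gives a ReLU network $g$ of width $CN$ and depth $CL$ with $|f-g|\le CJ^{-n}$ on $\Omega'$. Define
$$s_m=\lfloor J^ng(m/J)\rfloor\quad\text{if }m/J\in\Omega',\qquad s_m=\lfloor J^nf(m/J)\rfloor\quad\text{otherwise}.$$
Let $S$ be as in Lemma B.3(2), and set $\phi=Q_KS$. Since $n\ge k+1$, that lemma gives $\|S\|_{W^{k+1,\infty}}\le C$ and
$$\|f-\phi\|_{W^{k,\infty}}\le CJ^{k-n}+CK^{-1}\le CJ^{k-n}.$$
This is the claimed error. It remains to compute $\phi$ exactly.

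**Step 2: factorization.** Fix $1\le a\le k-1$ and put $b=k-a$. By Lemma B.1, $\mathsf B(z)=\sum_{|\beta|\le a}z^\beta\mathsf B_\beta(z)$. Expanding $(Kx-j)^\beta$ gives
$$\phi=\sum_{|\alpha|\le a}x^\alpha G_\alpha,\qquad G_\alpha(x)=K^{|\alpha|}\sum_{j\in\mathbb Z^d}\ \sum_{\beta\ge\alpha,\ |\beta|\le a}\binom\beta\alpha(-j)^{\beta-\alpha}S(j/K)\,\mathsf B_\beta(Kx-j).\tag{2}$$
We claim that each $G_\alpha$ is a ReLU network of the monomials $x^\gamma$, $|\gamma|\le b$, with width $CN$ and depth $C(L+\log N)$.

Split the sum over $j$ into the $\rho^d$ classes $c+\rho\mathbb Z^d$, with $c\in\{0,\dots,\rho-1\}^d$. It suffices to treat the sum $G$ over one class. Put
$$j(x)=c+\rho\lfloor(Kx-c)/\rho\rfloor,\qquad z(x)=Kx-j(x)\in[0,\rho)^d.$$
Only $j=j(x)$ contributes to $G(x)$, and $G(x)=0$ unless $z(x)\in[1,\rho-2]^d$. Call $x$ *good* if $z(x)\in[0,\rho-1]^d$.

**Step 3: computation at good points.** All quantities in this step are at most $CJ^C$ in absolute value, so we use Lemma B.4 with $t=O(\log J)$.

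Lemma B.4(1), with $\delta=1/\rho$, computes $j=j(x)$. For $|\gamma|\le b$, the monomial $z^\gamma=(Kx-j)^\gamma$ is a linear combination of input monomials multiplied by components of $j$. Lemma B.4(2) computes these products. By Lemma B.2 on $[0,\rho]^d$, a fixed ReLU network then computes every $\mathsf B_\beta(z)$.

Next compute $\mu=\lfloor Jj/K\rfloor$, using $\delta=1/K$. We have
$$S(j/K)=J^{-n}\sum_ls_{\mu-l}\,\Psi\Big(l+\frac{Jj-K\mu}{K}\Big),$$
where $l$ runs over a fixed finite set and $\Psi(l+\cdot)$ is a polynomial on $[0,1]^d$. So $S(j/K)$ is a polynomial of bounded degree in the integers $s_{\mu-l}$ and $Jj_i-K\mu_i$, with coefficients independent of $x$.

The points $(\mu-l)/J$ lie within a bounded distance of $\Omega$, as required in Step 1. Each $s_{\mu-l}$ is computed by a copy of $g$ followed by Lemma B.4(1). A suitable $\delta$ exists because only finitely many indices occur.

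Boundedly many further uses of Lemma B.4(2) multiply $\mathsf B_\beta(z)$ by the integers needed in (2). We obtain a network $F$ of width $CN$ and depth $C(L+\log J)$ that equals $G$ at good points.

**Step 4: the remaining points.** Define
$$\tau(x)=\min_i\sigma_1\Big(\operatorname{dist}\big(Kx_i-c_i+\tfrac12,\ \rho\mathbb Z\big)-\tfrac12\Big).$$
On an interval of length $O(K)$, the function $\operatorname{dist}(\cdot,\rho\mathbb Z)$ is a composition of $O(\log K)$ absolute values and affine maps. So $\tau$ has bounded width and depth $O(\log J)$.

If $x$ is not good, then $\tau(x)=0=G(x)$. If $G(x)\ne0$, then $\tau(x)\ge1$. Hence $G=\operatorname{clip}(F,\Lambda\tau)$ on all of $\Omega$ for $\Lambda\ge\sup_\Omega|G|$. Since $\log J\le C(L+\log N)$, the claim follows.

**Step 5: counting squares.** First take $a=k-1$, so that the $G_\alpha$ are ReLU networks of $x$. Arrange the multi-indices $|\alpha|\le a$ in a tree rooted at $0$, where each nonzero index has one parent, obtained by lowering one entry by one. Working from the leaves, compute
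$$y_\alpha=G_\alpha+\sum_{\text{children }\alpha+e_i}x_i\,y_{\alpha+e_i}.$$
Then $y_0=\phi$. This takes $D_{k-1}-1$ products, so (1) gives $\phi\in\mathcal F^{\rm end}_{2D_{k-1}-2}$. For $k=2$ it reads
$$\phi=G_0+\sum_{i=1}^dx_iG_{e_i},\tag{3}$$
and $\phi\in\mathcal F^{\rm last}_{2d}$.

Now take $a=\lfloor k/2\rfloor$ and $b=\lceil k/2\rceil$. Compute all monomials of degree at most $b$, using at most $D_b$ products. Apply the ReLU networks $G_\alpha$, and evaluate (2) with at most $D_a\le D_b$ further products. This uses at most $4D_b$ squares.

In each case the target $f$ affects only the weights. ∎

## Appendix D. Proofs of Theorems 3.1 and 3.2

### D.1 The local form of a network

For each activation pattern, every pre-activation is a polynomial in $x$. Call an interior point of $\Omega$ *regular* if it avoids the zero sets of all the nonzero polynomials arising in this way. Almost every point is regular. By induction along the list of neurons, the activation pattern is constant near a regular point.

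**Lemma D.1.** *Let $x$ be a regular point of $\phi\in\mathcal F_r^{\rm any}$. For small $h$,*
$$\phi(x+h)=\ell+\sum_{j=1}^ra_jv_j^2,\qquad v_i=\ell_i+\sum_{j<i}a_{ij}v_j^2,\tag{4}$$
*where $\ell$ is affine in $h$, the $\ell_i$ are linear forms in $h$, and $a_j,a_{ij}\in\mathbb R$. In particular, the quadratic part of $\phi(x+h)$ is $\sum_ja_j\ell_j^2$, and $\operatorname{rank}\nabla^2\phi(x)\le r$.*

*Proof.* If the $i$-th square is active, let $v_i$ be the increment of its pre-activation from $x$ to $x+h$. Otherwise let $v_i=0$. The output of this square is $v_i^2$ plus an affine function of $v_i$, and ReLU neurons act linearly near $x$. By induction, every neuron is an affine function of $h$ plus a linear combination of the $v_j^2$ met so far. Since $v_i(0)=0$, the $\ell_i$ have no constant term. ∎

**Lemma D.2.** *Suppose $\mathcal F_r^\bullet\cap H^k$ is dense in $H^k$, and let $m\ge1$. Then the tuples $(T^k_{x_1}\phi,\dots,T^k_{x_m}\phi)$, with $\phi\in\mathcal F_r^\bullet$ and regular points $x_i$, are dense in $\Pi_k^m$.*

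*Proof.* Let $p_1,\dots,p_m\in\Pi_k$ and $\varepsilon>0$. Choose a smooth $f$ with these Taylor polynomials at $m$ distinct interior points. On a small ball about the $i$-th point, $T_x^kf$ is within $\varepsilon$ of $p_i$. If $\|f-\phi\|_{H^k}$ is small enough, each ball contains a regular point where $T_x^k\phi$ is within $\varepsilon$ of $T_x^kf$. ∎

### D.2 Proof of Theorem 3.1

**Lower bounds.** Apply Lemma D.2 with $p_1=1+|h|^2$ and $p_2=-p_1$. For $\phi=u_0+\sum_ic_i\sigma_2(u_i)$, the quadratic part at every regular point has the form $\sum_ic_i\ell_i^2$, with the same numbers $c_i$. It is positive definite at $x_1$ and negative definite at $x_2$. So at least $d$ of the $c_i$ are positive and at least $d$ are negative. This proves $r^{\rm last}(d,2)\ge2d$.

Suppose in addition that $u_0$ is a constant with $u_0\le0$. Homogenize $T^2_{x_1}\phi$ with a new variable $t$. The result is close to $t^2+|h|^2$, so it is positive definite, and it remains so after subtracting $u_0t^2$. The difference equals $\sum_ic_i\tilde\ell_i^{\,2}$ for linear forms $\tilde\ell_i$ in $d+1$ variables. Hence at least $d+1$ of the $c_i$ are positive. If $u_0>0$, the same argument at $x_2$ gives $d+1$ negative coefficients. Thus $r^{\rm pure}(d,2)\ge2d+1$.

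If $\phi\in\mathcal F^{\rm any}_{d-1}$, then $\nabla^2\phi$ has a null vector almost everywhere by Lemma D.1. In the operator norm, it follows that
$$\|\nabla^2\phi-\nabla^2f\|\ge\eta\quad\text{almost everywhere on the set where }\nabla^2f\succeq\eta I\text{ or }\nabla^2f\preceq-\eta I.\tag{5}$$
This gives the lower bounds in parts 2 and 3.

For $r$ product neurons, the proof of Lemma D.1 gives a quadratic part $\sum_{j\le r}a_j\ell_j\ell_j'$. It vanishes on the common kernel of the $\ell_j$, which is nontrivial if $r<d$. So (5) holds again, giving the lower bound in part 4.

**Upper bounds with $2d$ squares or $d$ products.** Smooth functions are dense in $H^2$, so these follow from Theorem 3.3 and (3).

In the rest of the proof, $f\in W^{3,\infty}$ is extended to $\mathbb R^d$, and $\phi=Q_Kf$ is the $C^1$ piecewise quadratic spline of type (a). It tends to $f$ in $W^{2,\infty}$. Triangulate $\Omega$ so that $\phi$ is a polynomial $\phi_T$ on each simplex $T$.

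**Convex targets.** For large $K$, all the forms $\frac12\nabla^2\phi_T$ are positive definite. They agree on common faces because $\phi$ is continuous. Let $U:\Omega\to\mathbb R^d$ be the map of Proposition A.2, translated so that its components are nonnegative. On each simplex of the subdivision, $|U|^2$ and $\phi$ have the same Hessian. So $u_0=\phi-|U|^2$ is continuous and piecewise affine, and
$$\phi=u_0+\sum_{i=1}^d\sigma_2(U_i)\in\mathcal F_d^{\rm last}.$$

**The bound $2d+1$.** Now let $f$ be arbitrary. Triangulate the pyramid $\{(t,tx):0\le t\le1,\ x\in\Omega\}$ by the cones over the simplices $T$. On the cone over $T$, use the quadratic form
$$q_T(t,y)=\Lambda(t^2+|y|^2)-t^2\phi_T(y/t).$$
These forms agree on common faces, and they are positive definite for large $\Lambda$. Proposition A.2 gives a map $U$ into $\mathbb R^{d+1}$, which we normalize by $U(0)=0$.

On each simplex of the subdivision that contains $0$, the map $U$ is linear and $|U|^2=q_T$. For small $t_0>0$, such simplices cover the slice $t=t_0$. Hence $u(x)=U(t_0,t_0x)/t_0$ is continuous and piecewise affine, and $|u|^2=\Lambda(1+|x|^2)-\phi$. Therefore
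$$\phi=\Lambda+\Lambda\sum_{i=1}^d\sigma_2(x_i)-\sum_{i=1}^{d+1}\sigma_2(|u_i|)\in\mathcal F^{\rm pure}_{2d+1}.$$
Only continuity of the piecewise quadratic $\phi$ was used. The same formula therefore represents every continuous quadratic finite element function on every triangulation of $\Omega$.

**The cases $d\le2$.** If $d=1$, each piece of $\phi$ is affine in $x$ and $\sigma_2(x)$, so Lemma B.2 gives $\phi\in\mathcal F_1^{\rm any}$.

If $d=2$, add an arbitrarily small multiple of $x_1^2$ so that $\partial_1^2\phi_T\ne0$ for all $T$. The function $u=\partial_1\phi+R$ is a ReLU network, and it is positive for large $R$. Completing the square shows that on $T$ the difference $\phi-u^2/(2\partial_1^2\phi_T)$ is affine in $x$ and $x_2^2$. So each piece of $\phi$ is affine in $x$, $\sigma_2(u)$ and $\sigma_2(x_2)$. Lemma B.2 gives $\phi\in\mathcal F_2^{\rm any}$. ∎

### D.3 Proof of Theorem 3.2

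Any $s'>s$ polynomials in $s$ variables are algebraically dependent. So finitely many polynomial images of $\mathbb R^s$ cannot have a dense union in $\mathbb R^{s'}$. We combine this fact with Lemma D.2.

**Lower bound for $r^{\rm end}$.** A network in $\mathcal F_r^{\rm end}$ has the form
$$y_i=\sigma_2\Big(u_i+\sum_{j<i}b_{ij}y_j\Big),\qquad\phi=u_0+\sum_{j=1}^rb_jy_j,$$
with ReLU networks $u_0,\dots,u_r$. Near a regular point the $u_i$ are affine, so they are described by $(r+1)(d+1)$ numbers. The $r(r+1)/2$ weights $b_{ij},b_j$ are common to all points.

There are finitely many choices of the active squares at $m$ points. For each choice, the $m$ Taylor polynomials depend polynomially on these data. Density therefore requires
$$mD_k\le m(r+1)(d+1)+r(r+1)/2.$$
Letting $m\to\infty$ gives $r\ge D_k/(d+1)-1$.

**Lower bounds for $r^{\rm any}$.** Formula (4) has $d+1+rd+r(r+1)/2\le(r+d+2)^2/2$ parameters. Hence $r\ge\sqrt{2D_k}-d-2$.

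For the other bound we use the idea behind Wigner's $2n+1$ rule in perturbation theory. Put $e=\lfloor k/2\rfloor$, and let $[\,\cdot\,]$ denote truncation to degree at most $e$. In (4), set $w_j=[v_j]$ and $z_j=v_j-w_j$. For $j=r,\dots,1$, define elements of $\Pi_e$ by
$$\mu_j=a_j+\sum_{i>j}a_{ij}\lambda_i,\qquad\lambda_j=[2\mu_jw_j].$$
By (4), the sum $\sum_i\lambda_i\big(\ell_i+\sum_{j<i}a_{ij}v_j^2-v_i\big)$ vanishes. Adding it to $\phi$ gives
$$\begin{aligned}\phi(x+h)&=\ell+\sum_j\big(\mu_jv_j^2+\lambda_j(\ell_j-v_j)\big)\\&=\ell+\sum_j\big(\mu_jw_j^2+\lambda_j(\ell_j-w_j)\big)+\sum_j\big((2\mu_jw_j-\lambda_j)z_j+\mu_jz_j^2\big).\end{aligned}$$
Both $z_j$ and $2\mu_jw_j-\lambda_j$ are $O(|h|^{e+1})$. Since $2e+2>k$, the last sum does not affect $T_x^k\phi$.

The form $\ell_j$ is the linear part of $w_j$, and $\lambda_j$ is determined by $\mu_j$ and $w_j$. So $T_x^k\phi$ is a fixed polynomial function of $\ell$ and of the $r$ pairs $(w_j,\mu_j)\in\Pi_e^2$. Density requires $D_k\le d+1+2rD_e$.

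**Upper bounds.** Theorem 3.3 gives the bounds $2D_{k-1}-2$ and $4D_{\lceil k/2\rceil}$. For the remaining bound, Lemma B.3(1) shows that it suffices to realize every spline $\phi=Q_Kf$ of type (b).

Put $q=\lceil\sqrt{k+1}\,\rceil$ and $I=\{0,\dots,q-1\}^d$. As in [12], on each mesh cube we can write
$$\phi=\sum_{\beta\in I}x^{q\beta}p_\beta,\qquad p_\beta\in\operatorname{span}\{x^\gamma:\gamma\in I\}.$$
Compute all $x^\gamma$ and $x^{q\beta}$, using at most $2q^d$ products.

Divide the mesh cubes into $2^d$ classes by the parity of their indices. The closed cubes of one class are pairwise disjoint. For each class and each $\beta$, Lemma B.2 therefore gives one ReLU network of the $x^\gamma$ that equals the appropriate $p_\beta$ on every cube of the class.

With $q^d$ products per class, we obtain $2^d$ Lipschitz functions on $\Omega$, each equal to $\phi$ on the cubes of its class. A last application of Lemma B.2 assembles $\phi$. By (1), the number of squares is at most $2(2+2^d)q^d\le2^{d+2}q^d$. ∎

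## Appendix E. Proofs of Corollary 3.5 and Theorem 4.1

*Proof of Corollary 3.5.* We use two standard facts.

- A class with $W$ real parameters whose values are computed by $T$ arithmetic operations and comparisons has pseudo-dimension $O(WT)$. This is the Goldberg–Jerrum bound [18, Theorem 8.4].
- If $\mathcal G$ has pseudo-dimension at most $P\ge1$, and $F$ and all $g\in\mathcal G$ are bounded by $B$, then
$$\mathbb E\sup_{g\in\mathcal G}\Big(\|F-g\|_{L^2}^2-\frac2M\sum_{i=1}^M|F(x_i)-g(x_i)|^2\Big)\le C_B\frac{P\log M}{M}.$$
This follows by integrating [19, Theorem 11.4] with the covering bound [18, Theorem 12.2], as in [3, Appendix C].

For $|\alpha|\le k$, the frozen-pattern derivative $\partial^\alpha\phi(x)$ is computed in $O(W)$ operations, by propagating Taylor polynomials of degree $k$ through the network. It equals the weak derivative at regular points. Clipping it to $[-B,B]$ therefore leaves $\mathcal R_D$ unchanged. Clipping cannot increase $\mathcal R_S$, since $|\partial^\alpha f|\le1\le B$.

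Apply the two facts to each clipped derivative, and let $\phi^*$ be the network of Theorem 3.3, which is admissible for $B$ large. We obtain
$$\mathbb E\,\mathcal R_D(\phi_S)\le2\,\mathbb E\,\mathcal R_S(\phi_S)+C\frac{W^2\log M}{M}\le2\mathcal R_D(\phi^*)+\frac2M+C\frac{W^2\log M}{M}.$$
Finally, $\mathcal R_D(\phi^*)\le CW^{-4(n-k)/d}$. ∎

*Proof of Theorem 4.1.* Here constants may also depend on the problem. Write $v=\phi-u^*$.

For part 2, extend $u^*$ to $\Omega$ and apply Theorem 3.3 with $N=2$. The trace inequality gives $\mathcal E(\phi)\le C\|v\|^2_{H^2(\widehat\Omega)}$, which proves the claim.

For part 1, changing signs if necessary, assume $\max u^*>0$. For small $\eta>0$, the function $u^*+\eta|x|^2$ has an interior maximum, where $\nabla^2u^*\preceq-2\eta I$. So $\nabla^2u^*\preceq-\eta I$ on some ball $V\Subset\widehat\Omega$. By (5), $\|v\|_{H^2(V)}\ge c>0$, with $c$ independent of $\phi$.

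Let $w\in H^2(\widehat\Omega)\cap H_0^1(\widehat\Omega)$ solve $-\Delta w=v$, so that $\|w\|_{H^2(\widehat\Omega)}\le C\|v\|_{L^2(\widehat\Omega)}$ [21, §6.3.2]. Green's formula and the trace inequality give
$$\|v\|^2_{L^2(\widehat\Omega)}=-\int_{\widehat\Omega}w\,\Delta v-\int_{\partial\widehat\Omega}v\,\partial_\nu w\le C\,\|v\|_{L^2(\widehat\Omega)}\,\mathcal E(\phi)^{1/2}.$$
The interior estimate [21, §6.3.1] now yields
$$c\le\|v\|_{H^2(V)}\le C\big(\|\Delta v\|_{L^2(\widehat\Omega)}+\|v\|_{L^2(\widehat\Omega)}\big)\le C\,\mathcal E(\phi)^{1/2}.$$
Thus $\mathcal E(\phi)$ is bounded away from zero on $\mathcal F^{\rm any}_{d-1}\cap H^2(\widehat\Omega)$. ∎
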